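\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}

\title{Adaptive Sampling of Restless Arms without Uniform Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far a player can bias the pay-offs of a stationary bandit arm by choosing when to sample it, if consecutive samples must be at least $\ell$ steps apart. For $\varphi$-mixing arms the bias is known to vanish as $\ell$ grows. We show that for $\beta$-mixing arms the answer depends on both the mixing rate and the set of pay-off values. If this set is finite and $\beta_n=O(n^{-p})$ for some $p>1$, the bias is at most a constant times a power of $\beta_\ell/\ell$. The condition $p>1$ is sharp, since every non-summable rate admits a binary counterexample. For real-valued pay-offs no rate suffices, however fast. The positive result yields a strong law of large numbers along all adaptively chosen times with diverging gaps. For independent arms it also bounds the advantage of switching over playing the best arm, uniformly in the number of arms.
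\end{abstract}

\section{Introduction}
In a restless bandit problem the arms keep evolving while they are not played \citep{W88,ORAM14}. A policy therefore sees an arm only at certain times, and it chooses these times by looking at earlier pay-offs. When the pay-offs are dependent, the resulting sample need not be representative. A receiver that stays on a radio channel while reception is good, and leaves when it deteriorates, sees a better channel than a passive observer does.

\citet{GK19} studied this effect for $\varphi$-mixing arms. Their Example~1 shows that a policy can destroy the mixing property of an arm. Their Proposition~8 shows that the mean is nevertheless protected: if pay-offs lie in $[0,1]$ and samples are at least $\ell$ steps apart, the bias of the sample mean is at most $2\varphi_\ell$. The same reasoning underlies their Proposition~9, by which no switching strategy gains more than $2\varphi_1$ per round over the best arm. \citet{K24} extends the latter bound to linear bandits, again in terms of $\varphi_1$. \citet{ZBC19} analyze pseudo-regret under weaker coefficients, which still involve a supremum over all pasts.

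This uniformity is restrictive. It fails, for instance, if an unusually long run of good pay-offs makes a long continuation likely. The standard alternative is $\beta$-mixing, which asks that the past be forgotten on average. The question of this paper is: \emph{does spacing the samples still remove the bias when the arm is only $\beta$-mixing?} The difficulty is that a policy may search for the rare times at which the past has not been forgotten, and then take most of its samples there.

We are not aware of an earlier treatment of this question. Adaptive selection preserves the law of i.i.d.\ and of exchangeable sequences \citep{D36,K88}. For mixing processes, averages along deterministic subsequences converge in mean \citep{BH60}. Under completely positive entropy, widely spaced deterministic samples are nearly independent in the sense of entropy \citep{RW00}. There are also ergodic theorems for random times that are independent of the process \citep{LPRW94}. The results in these last three works do not allow the times to depend on the observations.

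We obtain the following answers.
\begin{itemize}
\item[i.] If the arm takes finitely many values and $\beta_n=O(n^{-p})$ with $p>1$, the bias at spacing $\ell$ is at most $C(\beta_\ell/\ell)^\kappa$ for some $\kappa>0$ (Theorem~\ref{thm:main}).
\item[ii.] In this case the sampled sequence is close to an i.i.d.\ sequence, and it obeys the strong law whenever the gaps diverge. For independent arms with small $\beta_1$, playing the best arm is nearly optimal however many arms there are (Corollaries~\ref{cor:iid}--\ref{cor:bandit}).
\item[iii.] The critical exponent is $p=1$. Every non-summable rate allows a binary arm whose bias stays bounded away from zero at all spacings (Proposition~\ref{prop:binary}).
\item[iv.] For real-valued pay-offs the same failure occurs at every prescribed rate of $\beta$-mixing, including super-exponential rates (Theorem~\ref{thm:real}).
\end{itemize}

Section~\ref{sec:pre} collects notation and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:res} presents the results, and Section~\ref{sec:out} lists what remains open. The longer proofs are in the appendices.

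\section{Preliminaries}\label{sec:pre}
\paragraph{Notation.} We write $m..n$ for $\{m,\dots,n\}$ and $z^+$ for $\max\{z,0\}$. The total variation distance is $\|P-Q\|=\sup_A|P(A)-Q(A)|$. An arm is a stationary process $X=\langle X_t\rangle_{t\in\mathbb Z}$ with values in a Borel set $\X\subset[0,1]$. Its marginal law is $\nu$, its mean is $\mu$, and $\nu f=\int f\,d\nu$.

\paragraph{Mixing coefficients.} Let $\mathcal L(\cdot)$ denote the law of a random variable.
\begin{definition}
The $\beta$-mixing coefficients of $X$ are
\[
\beta_n=\bigl\|\mathcal L(X_{\le0},X_{\ge n})-\mathcal L(X_{\le0})\otimes\mathcal L(X_{\ge n})\bigr\|,\qquad n\ge1 .
\]
The process is $\beta$-mixing if $\beta_n\to0$.
\end{definition}
The coefficient $\varphi_n$ is the supremum of $|P(V\mid U)-P(V)|$ over $V\in\sigma(X_{\ge n})$ and $U\in\sigma(X_{\le0})$ with $P(U)>0$. The sequence $\beta_n$ is non-increasing, $\beta_n\le\varphi_n$, and every power of the shift is ergodic for a $\beta$-mixing process; see \citet{B05}. We use two consequences of the triangle inequality.
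\begin{itemize}
\item[(F1)] The joint law of $X$ on $M$ intervals at mutual distance at least $n$ is within $(M-1)\beta_n$ of the product of its $M$ marginals.
\item[(F2)] If $P(X\ne X^*)\le\theta$ for a process $X^*$ whose parts $X^*_{\le0}$ and $X^*_{\ge n}$ are independent, then $\beta_n\le3\theta$.
\end{itemize}

\section{Problem Formulation: the Adaptive Bias of an Arm}\label{sec:prob}
A \emph{rule} assigns to each finite word $y$ over $\X$, measurably, a time $\tau(y)\in\{1,2,\dots,\infty\}$ and a \emph{test} $f_y:\X\to[0,1]$. The word represents the pay-offs seen so far, and $\tau(y)=\infty$ means that the rule stops. The rule has \emph{spacing} $\ell$ if $\tau(yx)\ge\tau(y)+\ell$ for all words $y$ and all $x\in\X$. Every rule is required to have spacing $1$. A rule lies in the \emph{window} $1..T$ if all its finite times are at most $T$.

Running a rule on $X$ produces times $\tau_i=\tau(y)$ and tests $f_i=f_y$, where $y=(X_{\tau_1},\dots,X_{\tau_{i-1}})$. Let $N$ be the number of samples taken. The \emph{score} at price $\lambda\ge0$ per sample is
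\[
Z_\lambda=\sum_{i=1}^N\bigl(f_i(X_{\tau_i})-\nu f_i-\lambda\bigr).
\]
\begin{definition}
The \emph{adaptive bias} at spacing $\ell$ is $B_\ell=\sup EZ_0/EN$. The supremum is over all rules with spacing $\ell$ that lie in some finite window and take at least one sample.
\end{definition}
The tests $x\mapsto x$ and $x\mapsto1-x$ give, for all such rules, the approximate Wald identity
\begin{equation}\label{eq:wald}
\Bigl|E\sum_{i=1}^NX_{\tau_i}-\mu\,EN\Bigr|\le B_\ell\,EN .
\end{equation}

In the bandit problem there are $k$ independent arms $\langle X_{t,j}\rangle_t$ with means $\mu_j$, and $\mu^*=\max_j\mu_j$. A policy chooses the arm $\pi_t$ as a function of the pay-offs received before round $t$. We write $T_j(n)$ for the number of plays of arm $j$ in $n$ rounds, and $v_n^*=\sup_\pi\sum_{t=1}^nEX_{t,\pi_t}$ for the optimal value.

\section{Main Results}\label{sec:res}
For a rule with spacing $\ell$, the event that time $t$ is sampled is determined by $X_{\le t-\ell}$. The contribution of time $t$ to $EZ_0$ is therefore at most $\varphi_\ell$ times the probability of this event. This is the argument of \citet{GK19}, and it gives $B_\ell\le\varphi_\ell$. With $\beta_\ell$ in place of $\varphi_\ell$, it gives only the minimum of the two quantities instead of their product. That is useless for a rule which samples each fixed time with small probability. We first show that this obstacle is real, and then show when it can be overcome.

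\subsection{Random Times and Rare Events}
Both of our counterexamples have the following properties.
\begin{definition}\label{def:expl}
An arm is \emph{exploitable} if all of the following hold.
\begin{itemize}
\item[(a)] For every $\ell$, some rule with spacing $\ell$ in a finite window has $E\sum_{i\le N}X_{\tau_i}>(\mu+2/5)EN$. In particular $B_\ell>2/5$.
\item[(b)] Some rule that never stops has $\tau_{i+1}-\tau_i\to\infty$ and $\limsup_n\frac1n\sum_{i\le n}X_{\tau_i}\ge\mu+2/5$ almost surely.
\item[(c)] For all large $k$, the bandit formed by $k$ independent copies of the arm has $\liminf_nv_n^*/n\ge\mu+1/5$.
\end{itemize}
\end{definition}
\begin{proposition}\label{prop:binary}
If $b_1\ge b_2\ge\dots>0$ and $\sum_nb_n=\infty$, there is an exploitable $\{0,1\}$-valued arm with $\beta_n\le b_n$ for all $n\ge1$.
\end{proposition}
The construction, given in Appendix~\ref{app:binary}, is a form of the inspection paradox. The arm has occasional long runs of ones, and the run that begins at a fixed time has infinite expected length. A rule that continues until it sees a zero then sees almost only ones.

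\subsection{Arms with Finitely Many Pay-off Values}
A slightly faster rate excludes every such strategy.
\begin{theorem}[Bias bound]\label{thm:main}
Suppose that $|\X|\le a<\infty$ and $\beta_n\le Ln^{-p}$ for all $n\ge1$, where $p>1$ and $L\ge1$. For every $0<\kappa<\frac{p-1}{2(p+1)}$ there is a constant $C=C(a,L,p,\kappa)$ such that
\[
B_\ell\le C\,(\beta_\ell/\ell)^{\kappa}\qquad\text{for all }\ell\ge1 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}. It shows that, at a small price per sample, the score in a window of length $T$ is $O(T^\gamma)$ for some $\gamma<1$. A rule with positive expected score could be repeated to produce linear growth, so no such rule exists.

The growth bound is proved by induction on $T$, using two operations. The first cuts a window into $M$ blocks and makes them independent by changing a few pay-offs. As $\X$ is finite, the changed pay-offs carry little information. This controls the tail of the score, but multiplies the bound on its typical size by at least $M$. The second operation repairs that loss. A rule that takes many samples is penalized by a slight increase of the price. A rule that takes few samples leaves long stretches unobserved. Deleting these moves it into a much shorter window, where a better bound is already known.

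\begin{remark}\label{rem:exp}
The bound cannot be linear in the mixing coefficient, as it is under $\varphi$-mixing. Appendix~\ref{app:binary} shows that it is false for $\kappa>(p-1)/p$. The range of exponents in Theorem~\ref{thm:main} is thus optimal up to a factor of four.
\end{remark}

\subsection{The Sampled Sequence and the Approximation Error}
The sampled sequence need not be mixing \citep[Example~1]{GK19}. However, changing a small fraction of its terms makes it i.i.d.
\begin{corollary}\label{cor:iid}
Under the assumptions of Theorem~\ref{thm:main}, consider a rule with spacing $\ell$ that never stops. On an extension of the probability space there are i.i.d.\ variables $U_1,U_2,\dots$ with law $\nu$ such that, for all $n$,
\[
\frac1n\sum_{i=1}^nP(X_{\tau_i}\ne U_i)\le C(\beta_\ell/\ell)^\kappa .
\]
\end{corollary}
\begin{proof}
Let $\nu_y$ be the conditional law of the next sample after the word $y$. Given $y$ and $X_{\tau_i}$, draw $U_i$ with fresh randomness according to a maximal coupling of $\nu_y$ and $\nu$. Given the earlier samples and $U_1,\dots,U_{i-1}$, the law of $U_i$ is $\nu$, so the $U_i$ are i.i.d. Take $f_y$ to be the indicator of $\{x:\nu_y(x)>\nu(x)\}$. Then $P(X_{\tau_i}\ne U_i)=E(f_i(X_{\tau_i})-\nu f_i)$. The rule stopped after $n$ samples lies in a finite window because $\X$ is finite, so the sum is at most $nB_\ell$.
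\end{proof}
\begin{corollary}[Adaptive strong law]\label{cor:slln}
Under the assumptions of Theorem~\ref{thm:main}, every rule that never stops satisfies $\frac1n\sum_{i\le n}X_{\tau_i}\to\mu$ almost surely on the event $\{\tau_{i+1}-\tau_i\to\infty\}$.
\end{corollary}
No rate of divergence is required of the gaps. The proof is in Appendix~\ref{app:slln}.
\begin{corollary}\label{cor:bandit}
Suppose that each of $k$ independent arms satisfies the assumptions of Theorem~\ref{thm:main} with the same $a,L,p$, and has first mixing coefficient at most $\beta$. For every policy and every $n$,
\[
\Bigl|\sum_{t=1}^nEX_{t,\pi_t}-\sum_{j=1}^k\mu_jET_j(n)\Bigr|\le Cn\beta^\kappa .
\]
In particular $v_n^*-n\mu^*\le Cn\beta^\kappa$, where $C$ does not depend on $k$.
\end{corollary}
\begin{proof}
Condition on the entire paths of all arms other than $j$. This leaves the law of arm $j$ unchanged, and the times at which it is played become those of a rule in $1..n$. Apply \eqref{eq:wald} with $\ell=1$, take expectations and sum over $j$, using $\sum_jT_j(n)=n$.
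\end{proof}
The bound $2n\varphi_1$ of \citet[Proposition~9]{GK19} allows dependence between arms, but involves the coefficient of the joint process. For $k$ independent copies of any arm that is not i.i.d., this coefficient tends to one with $k$. The conditioning above would replace it by the $\varphi_1$ of a single arm. Corollary~\ref{cor:bandit} requires no uniform mixing at all.

\subsection{Real-Valued Pay-offs: a Counterexample at Every Rate}
One might expect to extend Theorem~\ref{thm:main} to real pay-offs by rounding them. This fails because the rule can read the digits that rounding discards.
\begin{theorem}\label{thm:real}
For every sequence $b_1\ge b_2\ge\dots>0$ there is an exploitable $[0,1]$-valued arm with $\beta_n\le b_n$ for all $n\ge1$.
\end{theorem}
The arm contains rare, very long episodes during which its low-order digits encode upcoming pay-offs. The encoding is additive secret sharing \citep{KGH83}; for an earlier use of hidden higher-order dependence in a mixing counterexample, see \citet{B89}. Decoding requires one share from every $q$-th step since the episode began. Across a gap of more than $q$ steps a share is lost, and the episode becomes undetectable. Its length therefore does not affect the mixing coefficients at such lags. A short announcement before each episode lets the rule find the beginning at a cost that is small compared with the length of the episode. The proof is in Appendix~\ref{app:real}. It also shows that the constant in Theorem~\ref{thm:main} must depend on $a$.

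\section{Outlook}\label{sec:out}
For finitely many pay-off values we have determined the critical polynomial rate, but not the exact boundary. Summable rates such as $1/(n\log^2n)$ are covered by neither Theorem~\ref{thm:main} nor Proposition~\ref{prop:binary}. We conjecture that $\sum_n\beta_n<\infty$ implies $B_\ell\to0$ when $\X$ is finite. The optimal exponent $\kappa$ is also open, and the constant $C$ produced by our proof is far too large for numerical use. Finally, our coupling arguments rely on total variation, and we do not know which rates of $\alpha$-mixing suffice for a finite set of pay-offs.

\appendix
\section{Technical Results}
In this appendix and the next, $\X$ is finite. The first lemma removes unobserved time.
\begin{lemma}[Compression]\label{lem:comp}
Let $g\ge\ell$ be an integer. Consider a rule with spacing $\ell$ in $1..W$ that takes at most $n$ samples. By changing only its finite times, one obtains a rule with spacing $\ell$ in $1..2ng$ such that the laws of the two observed words, and hence of the two scores, are within $2\lceil W/g\rceil\beta_g$ in total variation.
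\end{lemma}
\begin{proof}
Cover $1..W$ by $c=\lceil W/g\rceil$ consecutive cells of length $g$. Call a cell skipped if it contains no sample. Along each word, shorten every maximal run of skipped cells that precedes a sample to a single cell, keeping the position of each sample within its cell. Each new time depends only on earlier observations, and is at most the old time and at most $2ng$. The spacing is preserved since $g\ge\ell$.

Consider the ideal experiment in which $X$ is replaced by an independent copy after each skipped cell. The skipped cells divide the samples into groups, and the probability of a word is the product of the probabilities of its values on these groups. The groups of the two rules are translates of one another. By stationarity, both rules have the same ideal law.

For either rule, let $Q_j$ be the law of the word when replacements are made only after skipped cells of index at least $j$. Then $Q_1$ is the ideal law and $Q_{c+1}$ is the true law. In the experiments defining $Q_j$ and $Q_{j+1}$, whether cell $j$ is skipped is determined by $X$ before that cell. If it is not skipped, the two experiments proceed identically. If it is skipped, the word is one and the same function of three inputs: $X$ before cell $j$, the sequence used after cell $j$, and the later independent copies. The second input is the continuation of $X$ under $Q_{j+1}$ and an independent copy under $Q_j$. Hence $\|Q_j-Q_{j+1}\|\le\beta_g$, and each true law is within $c\beta_g$ of the common ideal law.
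\end{proof}

The second lemma is a finite version of the maximal coupling of \citet{G79}.
\begin{lemma}\label{lem:coup}
Split $1..MT$ into $M$ blocks of length $T$. One can couple $X_{1..MT}$ with a sequence $X'$, whose blocks are independent copies of $X_{1..T}$, and with a random $G\in0..T$, such that $X$ and $X'$ agree outside the first $G$ positions of each block and $P(G>g)\le M\beta_{g+1}$ for all $g\ge0$.
\end{lemma}
\begin{proof}
Let $Q$ and $Q'$ be the two laws on $\X^{MT}$. Let $\mathcal E_g$ be the partition according to the coordinates outside the first $g$ positions of each block. These partitions become coarser as $g$ grows, and $\mathcal E_T$ is trivial. For $g=0,\dots,T$ in turn, pair off within each atom of $\mathcal E_g$ as much of the still unpaired mass of $Q$ and $Q'$ as possible. Let $G$ be the stage at which a pair is formed. All pairs formed up to stage $g$ lie within atoms of $\mathcal E_g$. The unpaired $Q$-mass after this stage is therefore $\sum_{F\in\mathcal E_g}(Q(F)-Q'(F))^+$, which is at most $M\beta_{g+1}$ by (F1).
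\end{proof}

\section{Proof of Theorem~\ref{thm:main}: the Bias Bound}\label{app:main}
Put
\[
\gamma=\frac p{p+1}-\kappa\in\Bigl(\frac12,\frac p{p+1}\Bigr),\qquad R_T=2T^\gamma,
\]
and fix an integer $M$ with $M^{\gamma-1/2}\ge3$. Constants may depend on $a,L,p,\kappa$ only. Until Appendix~\ref{app:slln}, all rules have spacing $\ell$.

We say that $H(T,\lambda)$ holds if there is a random variable $D\ge0$, defined jointly with $X_{1..T}$ and possibly randomized, such that $ED^2\le R_T^2$ and every rule in $1..T$ satisfies
\[
P\bigl(Z_\lambda>D+R_T\sqrt u\bigr)\le e^{-u}\qquad\text{for all }u\ge1 .
\]
The same $D$ must serve for all rules. The property is preserved when $\lambda$ increases. If it holds, then $Y=((Z_\lambda-D)^+/R_T)^2$ satisfies $P(Y>u)\le e^{-u}$ for $u\ge1$. Consequently
\begin{equation}\label{eq:mom}
Ee^{Y/2}\le e^{1/2}+e^{-1/2}<e\qquad\text{and}\qquad EZ_\lambda^+\le3R_T,
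\end{equation}
where the second bound uses $EY\le2$, which follows from the first by Jensen's inequality.

\subsection{Short Windows}
\begin{lemma}\label{lem:base}
If $T\beta_\ell\le\ell$, then $H(T,0)$ holds.
\end{lemma}
\begin{proof}
Let $\G_s=\sigma(X_1,\dots,X_s)$, which is trivial for $s\le0$. Let $\nu_t$ be the conditional law of $X_t$ given $\G_{t-\ell}$, and put $d_t=\|\nu_t-\nu\|$. Then $Ed_t\le\beta_\ell$, and $d_t=0$ for $t\le\ell$. Define $D=\min\{\sum_{t\le T}d_t,\,T/\ell\}$, so that
\[
ED^2\le(T/\ell)\,T\beta_\ell\le T\le R_T^2 .
\]
A rule takes at most $T/\ell$ samples after time $\ell$, hence $\sum_{i\le N}d_{\tau_i}\le D$. It follows that $Z_0\le D+\sum_{i\le T}m_i$, where $m_i=f_i(X_{\tau_i})-\nu_{\tau_i}f_i$ for $i\le N$ and $m_i=0$ otherwise.

Each $\tau_i-\ell$ is a stopping time, $f_i$ is known at that time, and $\tau_i\le\tau_{i+1}-\ell$. Thus $m_i$ is $\G_{\tau_{i+1}-\ell}$-measurable and has mean zero given $\G_{\tau_i-\ell}$. Since $|m_i|\le1$, the Azuma--Hoeffding inequality gives $P(\sum_im_i>2\sqrt{Tu})\le e^{-2u}$.
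\end{proof}

\subsection{Joining Windows}
\begin{lemma}\label{lem:join}
There is a constant $A\ge1$ with the following property. Suppose that $H(T,\lambda)$ holds, and write $R=R_T$. Then there is $D'\ge0$, defined jointly with $X_{1..MT}$, such that $\|D'\|_2\le2\sqrt MR$ and every rule in $1..MT$ satisfies
\begin{equation}\label{eq:join}
P\bigl(Z_\lambda>D'+AR+R\sqrt{2Mu}\bigr)\le e^{-u}\qquad\text{for all }u\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Take $X'$ and $G$ from Lemma~\ref{lem:coup}. Using independent randomization, attach a variable $D_m$ to block $m$ of $X'$, so that the $M$ pairs of block and variable are independent copies of $(X_{1..T},D)$.

\textbf{(i)} Run a fixed rule $\sigma$ in $1..MT$ on $X'$. Let $Z^{(m)}$ be the part of its score collected in block $m$, and put
\[
S_\sigma=\sum_{m=1}^M\bigl((Z^{(m)}-D_m)^+/R\bigr)^2 .
\]
Given the earlier pairs, $\sigma$ acts on block $m$ as a fixed rule in a window of length $T$. Successive conditioning and \eqref{eq:mom} give $Ee^{S_\sigma/2}\le e^M$. By the Cauchy--Schwarz inequality, the score of $\sigma$ on $X'$ is at most $\sum_mD_m+R\sqrt{MS_\sigma}$.

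\textbf{(ii)} Now fix a rule to be run on $X$. For $g\in0..T$ and $w\in\X^{Mg}$, define a rule $\sigma(g,w)$ that simulates it as follows. Whenever the given rule asks for one of the first $g$ positions of a block, $\sigma(g,w)$ takes no sample and supplies the corresponding letter of $w$. At all other requested times it samples, with the same test. This is again a rule with spacing $\ell$.

Let $w^*$ list the values of $X$ at the first $G$ positions of the blocks. The run of $\sigma(G,w^*)$ on $X'$ reproduces the run of the given rule on $X$, except for at most $MG$ omitted samples. Each of these contributes at most $1$ to the score. Therefore
\begin{equation}\label{eq:patch}
Z_\lambda\le MG+\sum_mD_m+R\sqrt{MS_{\sigma(G,w^*)}} .
\end{equation}

\textbf{(iii)} We pay for the dependence of $(G,w^*)$ on the data by a union bound, as in description-length arguments in adaptive data analysis \citep{DF15}. With $h=2+\ln a$, step (i) and Markov's inequality give
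\[
P\Bigl(\exists\,g,w:\ \tfrac12S_{\sigma(g,w)}>u+hM(g+1)\Bigr)\le\sum_{g\ge0}a^{Mg}e^{M-u-hM(g+1)}\le e^{-u}\sum_{g\ge0}e^{-M(g+1)}\le e^{-u}.
\]
Also $G\le\sqrt{TG}\le R\sqrt{G+1}$. So, with probability at least $1-e^{-u}$, inequality \eqref{eq:patch} yields
\[
Z_\lambda\le\sum_mD_m+RV+R\sqrt{2Mu},\qquad\text{where }V=M(1+\sqrt{2h})\sqrt{G+1}.
\]

\textbf{(iv)} We have $P(G+1>x)\le MLx^{-p}$ for all integers $x\ge1$. Since $p>1$, there is a constant $A_1$, independent of $T$, with $E(V^2;V>A_1)\le1$. Put
\[
D'=\Bigl|\sum_m(D_m-ED_m)\Bigr|+R(V-A_1)^+,\qquad A=M+A_1 .
\]
Then $D'$ does not depend on the rule, and $\sum_mD_m+RV\le D'+AR$ because $ED_m\le R$. As the $D_m$ are independent, $\|D'\|_2\le\sqrt MR+R\le2\sqrt MR$.
\end{proof}

\subsection{The Induction}
It remains to remove the term $AR$ from \eqref{eq:join}. Define the constants
\[
\delta=\tfrac13e^{-A^2},\qquad A'=A+\sqrt{2M\ln(1/\delta)},
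\]
and fix a positive integer $J$ with $3M^{-\gamma J}\le\delta$. For $T$ a power of $M$, put
\[
g=\Bigl\lceil(4MLT/\delta)^{1/(p+1)}\Bigr\rceil,\qquad n=\Bigl\lfloor\frac{T}{2M^Jg}\Bigr\rfloor,\qquad\epsilon_T=\frac{A'R_T}{n}.
\]
Here $n$ is of order $T^{p/(p+1)}$. Hence there are constants $T_*$ and $C_1$ such that $n\ge1$ and $\epsilon_T\le C_1T^{-\kappa}$ whenever $T\ge T_*$. In that case also $T\ge M^J$ and $g\le T$.

\begin{lemma}\label{lem:step}
Let $T\ge\max\{T_*,\ell^{p+1}/(ML)\}$ be a power of $M$. If $H(T,\lambda)$ and $H(T/M^J,\lambda)$ hold, then so does $H(MT,\lambda+\epsilon_T)$.
\end{lemma}
\begin{proof}
Write $R=R_T$ and $\epsilon=\epsilon_T$. We use the variable $D'$ of Lemma~\ref{lem:join}. It has the required second moment, because $R_{MT}=M^\gamma R\ge3\sqrt MR$. Fix a rule in $1..MT$.

For $u\ge A^2$ we have $AR+R\sqrt{2Mu}\le R_{MT}\sqrt u$, so the required tail bound follows from \eqref{eq:join}. For $1\le u<A^2$ it suffices to show that the event
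\[
F=\{Z_{\lambda+\epsilon}>D'+R\}
\]
has probability at most $3\delta=e^{-A^2}$.

On $F\cap\{N>n\}$ we have $Z_\lambda=Z_{\lambda+\epsilon}+\epsilon N>D'+A'R$. By \eqref{eq:join} with $u=\ln(1/\delta)$, this has probability at most $\delta$.

On $F\cap\{N\le n\}$, the rule stopped after $n$ samples has score greater than $R$ at price $\lambda$. The assumption on $T$ ensures that $g\ge\ell$. Lemma~\ref{lem:comp} therefore moves the stopped rule into a window of length $2ng\le T/M^J$, with an error of at most
\[
2\lceil MT/g\rceil\beta_g\le4MLT\,g^{-p-1}\le\delta .
\]
By $H(T/M^J,\lambda)$, \eqref{eq:mom} and Markov's inequality, the score of the compressed rule exceeds $R$ with probability at most $3R_{T/M^J}/R=3M^{-\gamma J}\le\delta$. Adding the three terms gives $P(F)\le3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that, for a suitable constant $C$ and $\lambda_\ell=C(\beta_\ell/\ell)^\kappa$, the property $H(T,\lambda_\ell)$ holds for every power $T$ of $M$. If $\beta_\ell=0$, this is Lemma~\ref{lem:base}. Otherwise put $T_0=\ell/\beta_\ell$, so that $T_0\ge\ell^{p+1}/L$. If $T_0<MT_*$, then any $C\ge(MT_*)^\kappa$ makes $\lambda_\ell\ge1$, and all scores are non-positive.

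In the remaining case, let $T_1$ be the largest power of $M$ not exceeding $T_0$. Then $T_1>T_0/M\ge\max\{T_*,\ell^{p+1}/(ML)\}$. Lemma~\ref{lem:base} gives $H(T,0)$ for $T\le T_1$, and Lemma~\ref{lem:step} applies successively to $T_1,MT_1,M^2T_1,\dots$ The total increase in price is at most
\[
C_1\sum_{j\ge0}(M^jT_1)^{-\kappa}\le\frac{C_1M^\kappa}{1-M^{-\kappa}}\,T_0^{-\kappa}.
\]
This proves the claim. By \eqref{eq:mom}, for every integer $T\ge1$ and every rule in $1..T$,
\begin{equation}\label{eq:growth}
EZ_{\lambda_\ell}^+\le6(MT)^\gamma .
\end{equation}

Now take a rule in $1..W$, and let $z$ be its expected score at price $\lambda_\ell$. Run it afresh $r$ times, shifted by successive multiples of $W+\ell$. The result is a rule with spacing $\ell$ whose expected score is $rz$, by stationarity. Then \eqref{eq:growth} gives $rz\le6(Mr(W+\ell))^\gamma$ for every $r$. Since $\gamma<1$, we get $z\le0$, that is, $EZ_0\le\lambda_\ell EN$.
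\end{proof}

\subsection{Proof of Corollary~\ref{cor:slln}}\label{app:slln}
First consider a rule with spacing $\ell$ that never stops. Let $Z(n)$ be the score of its first $n$ samples at price $\lambda_\ell$. Since $\gamma<p/(p+1)$, we can fix $\theta$ with $1/p<\theta<1/\gamma-1$. Put $g=\max\{\ell,\lceil n^\theta\rceil\}$.

As $\X$ is finite, the rule stopped after $n$ samples lies in $1..2n2^mg$ for some $m$. Apply Lemma~\ref{lem:comp} with the cell lengths $2^{m-1}g,\dots,2g,g$ in turn. Each application involves $4n$ cells and halves the window. The final window is $1..2ng$, and the total error is at most $\sum_{i\ge0}8n\beta_{2^ig}\le16Lng^{-p}$. By \eqref{eq:growth}, for each $\eta>0$,
\[
P\bigl(Z(n)>\eta n\bigr)\le16Lng^{-p}+\frac{6(2Mng)^\gamma}{\eta n}=O(n^{-c})
\]
for some $c>0$. Apply the Borel--Cantelli lemma along $n=\lceil(1+\eta)^j\rceil$. Since each sample adds at most $1$ to the score, $\limsup_nZ(n)/n\le2\eta$ almost surely. Letting $\eta\to0$, with the tests $x$ and $1-x$, we obtain
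\begin{equation}\label{eq:limsup}
\limsup_n\Bigl|\frac1n\sum_{i\le n}X_{\tau_i}-\mu\Bigr|\le\lambda_\ell\qquad\text{almost surely.}
\end{equation}

Now take any rule that never stops. For each word $y$ and each $\ell$, define a rule that continues the given one from the history $y$ until a gap shorter than $\ell$ is requested, and uses gaps of length $\ell$ from then on. These countably many rules satisfy \eqref{eq:limsup} simultaneously. If the gaps diverge, then for each $\ell$ the sampled sequence, without finitely many initial terms, is the output of one of these rules with spacing $\ell$. The corollary follows because $\lambda_\ell\to0$. \qed

\section{Proofs for the Counterexamples}
We may replace $b_n$ by $\min\{b_n,1/n\}$. By Cauchy's condensation test this preserves non-summability. So we assume $b_n\le1/n$, and the arms below are $\beta$-mixing. Two observations shorten the verification of Definition~\ref{def:expl}.

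First, (a) implies (b). For each $\ell$ take a rule as in (a), in a window $1..W_\ell$. In stage $\ell$, repeat it $r_\ell$ times with period $W_\ell+\ell$, and let the stages occupy consecutive deterministic intervals. By the ergodic theorem for the shift by $W_\ell+\ell$, we can choose $r_\ell$ so large that the average of all samples up to the end of stage $\ell$ exceeds $\mu+2/5$ with probability at least $1-2^{-\ell}$. The Borel--Cantelli lemma gives (b).

Second, repeating a policy gives $v_n^*\ge\lfloor n/n_0\rfloor v_{n_0}^*$. For (c) it is thus enough to find one horizon $n_0$ such that $v_{n_0}^*\ge(\mu+1/5)n_0$ whenever $k\ge n_0$. With so many arms, an unused arm is available in each of the $n_0$ rounds.

\subsection{Proof of Proposition~\ref{prop:binary} and Remark~\ref{rem:exp}}\label{app:binary}
Let $c_0,c_1,\ldots\ge0$ have sum at most $1/3$. Independently for all $s\in\mathbb Z$ and $j\ge0$, select the interval $s..s+2^j-1$ with probability $c_j2^{-j}$. Let $X_t=1$ if $t$ lies in a selected interval, and $X_t=0$ otherwise. Then $\mu\le\sum_jc_j$. The expected number of selected intervals containing $0..n$ is
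\[
e_n=\sum_jc_j(1-n2^{-j})^+ .
\]
Deleting these intervals makes $X_{\le0}$ and $X_{\ge n}$ independent, so $\beta_n\le3e_n$ by (F2). Let $\Lambda$ be the number of consecutive ones beginning at time $1$. Then $P(\Lambda>n)\ge1-\exp(-e_n)\ge e_n/2$, and hence
\begin{equation}\label{eq:run}
E\Lambda\ge\tfrac12\sum_{n\ge0}e_n\ge\tfrac14\sum_jc_j2^j .
\end{equation}

For the proposition, take $c_j=(b_{2^j}-b_{2^{j+1}})/3$. Then $\mu\le1/3$ and $\beta_n\le3\sum_{j:2^j>n}c_j\le b_n$. Moreover $3\sum_jc_j(2^{j+1}-1)=\sum_j2^jb_{2^j}=\infty$, so $E\Lambda=\infty$.

Sample at the times $1,1+\ell,1+2\ell,\dots$, stopping after the first zero or after $r$ samples. At most one sample is zero, so $E\sum_{i\le N}X_{\tau_i}\ge EN-1$. Since $N\ge\min\{\Lambda/\ell,r\}$, we have $EN\to\infty$ as $r\to\infty$. This proves (a).

For (c), play an unused arm until it pays zero, and then move to another unused arm. The sojourns are independent copies of $\Lambda+1$, which has infinite mean. By the strong law and bounded convergence, the expected number of zeros in $n_0$ rounds is $o(n_0)$. This proves (c).

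For the remark, take a single nonzero weight $c_j=c=s^{-p}/3$, where $s=2^j\ge16$. Then $\beta_n\le s^{-p}$ for $n<s$ and $\beta_n=0$ otherwise, so $\beta_n\le n^{-p}$ for all $n$. The same rules with $\ell=1$, together with \eqref{eq:run}, give
\[
B_1\ge1-\frac1{1+E\Lambda}-\mu\ge\frac{cs}8-c\ge\frac{s^{1-p}}{48}.
\]
As $s\to\infty$, this contradicts $B_1\le C\beta_1^\kappa$ for any $\kappa>(p-1)/p$. \qed

\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}
\paragraph{Construction.} Let $\langle\xi_t\rangle_{t\in\mathbb Z}$ be independent fair bits. For each $q\ge2$ we add a \emph{layer}, built with its own independent randomness. We suppress the dependence of its parameters on $q$. Put $\epsilon=2^{-q}b_q/6$ and $m=\lceil2q/\epsilon\rceil$. Then choose an integer $K\ge q+m$ so large that $\rho=\epsilon/(Kq)$ satisfies
\begin{equation}\label{eq:K}
(q+m)\rho\le2^{-q}b_{q+m}/6 .
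\end{equation}
The layer consists of markers and shares.
\begin{itemize}
\item The \emph{markers} $\eta_s$, $s\in\mathbb Z$, are independent Bernoulli$(\rho)$ variables. At time $t$ the layer displays $\eta_{t+q},\dots,\eta_{t+q+m-1}$.
\item For each $s\in\mathbb Z$ and $i\in0..K-1$ there is a \emph{group} of \emph{shares} $V_{s,i,0},\dots,V_{s,i,i}\in\{0,1\}^{q-1}$. They are first drawn independently and uniformly. If $\eta_s=1$, the last share is then overwritten so that, coordinatewise modulo $2$,
\[
V_{s,i,0}+\dots+V_{s,i,i}=(\xi_{s+iq+1},\dots,\xi_{s+iq+q-1}).
\]
We call the right side the \emph{secret} of the group. The share $V_{s,i,h}$ is displayed at time $s+hq$.
\end{itemize}
Given $\xi$ and the markers of all layers, the groups are independent, and every proper subfamily of a group is uniformly distributed.

List the bits displayed at time $t$ by all layers as $\zeta_{t,1},\zeta_{t,2},\dots$, in an order that does not depend on $t$. Set
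\[
X_t=0.99\,\xi_t+0.01\sum_{r\ge1}3^{-r}\zeta_{t,r}.
\]
This process is stationary with $\mu\le1/2$, and $X_t$ determines $\xi_t$ and everything displayed at time $t$.

\paragraph{Mixing coefficients.} Fix $n\ge1$. Let $X^*$ be built from the same randomness after setting certain markers to zero. In a layer with $q<n$, these are the markers with $n\le s<q+m$. In a layer with $q\ge n$, they are those with $-Kq<s<q+m$.

A layer with $q+m\le n$ is unaffected. By \eqref{eq:K}, a layer with $q<n<q+m$ changes with probability at most $(q+m)\rho\le2^{-q}b_n/6$. A layer with $q\ge n$ changes with probability at most $\epsilon+(q+m)\rho\le2^{-q}b_n/3$. Hence $P(X\ne X^*)\le b_n/3$. By (F2), it remains to show that $X^*_{\le0}$ and $X^*_{\ge n}$ are independent.

Call a bit $\xi_t$ or a modified marker \emph{left} if its index is less than $n$, and \emph{right} otherwise. The left variables are independent of the right ones. The bits and markers visible at times $\ge n$ are right. Those visible at times $\le0$ are left or have been set to zero. Conditionally on all left and right variables, the groups are independent, and they fall into four classes.
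\begin{enumerate}
\item All shares are displayed at times $\ge n$. Then $s\ge n$, so the law of the group depends only on right variables.
\item All shares are displayed at times $\le0$. If $q<n$, the secret has indices at most $q-1<n$. If $q\ge n$, then either $\eta_s$ has been set to zero, or $s\le-Kq$ and the secret has negative indices. In each case the law of the group depends only on left variables.
\item Some share is displayed in $1..n-1$. The shares displayed outside this gap are then uniform.
\item There are shares on both sides of the gap and none inside it. This forces $q\ge n$ and $-Kq<s\le0$. So $\eta_s$ has been set to zero, and the shares are uniform.
\end{enumerate}
The conditional law of $(X^*_{\le0},X^*_{\ge n})$ is therefore a product. Its first factor depends only on left variables and its second only on right variables. This proves independence, and so $\beta_n\le b_n$.

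\paragraph{Property (a).} Given $\ell$, use the layer $q=(r+1)\ell$ with $r=50$. Since $m\rho\le1$, a fixed time displays a nonzero marker of this layer with probability
\begin{equation}\label{eq:v}
v=1-(1-\rho)^m\ge m\rho/2\ge1/K .
\end{equation}
Sample at time $1$, and stop if no such marker is displayed. Otherwise let $s\ge q+1$ be the index of the first one. For $i=0,\dots,K-1$, sample at time $s+iq$. At this point all shares of the group $(s,i)$ have been seen, so its secret is known. Then sample those of the times $s+iq+\ell,\dots,s+iq+r\ell$ at which $\xi$ equals $1$.

This rule has spacing $\ell$ and lies in a finite window. Since $\xi$ is independent of the markers, the expected number of samples chosen from the secrets is $vKr/2$, and each pays at least $0.99$. The expected number of other samples is $1+vK$, which is at most $2vK$ by \eqref{eq:v}. Hence
\[
\frac{E\sum_{i\le N}X_{\tau_i}}{EN}\ge0.99\,\frac r{r+4}>0.9\ge\mu+\frac25 .
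\]

\paragraph{Property (c).} Use the layer $q=100$ and the horizon $n_0=Kq$. Play an unused arm in each round until one of them displays a nonzero marker of this layer, and let $s$ be the index of the first such marker. From time $s$ on, play that arm at the times $s+iq$, and at all intermediate times at which its decoded bit is $1$. In all other rounds play an unused arm. The secrets cover all intermediate times up to $n_0$.

By \eqref{eq:v}, the expected number of rounds spent searching or waiting for time $s$ is at most $1/v+q+m\le2K$. At most $K$ further rounds are of the form $s+iq$. Given the markers, in each remaining round the arm played has $\xi=1$ with probability $3/4$. Thus
\[
v^*_{n_0}\ge0.99\cdot\tfrac34\,(n_0-3K)>0.7\,n_0\ge(\mu+1/5)\,n_0 .
\]
This completes the proof. \qed

\medskip
If only the layer $q=100$ is kept, the arm takes finitely many values and still satisfies $\beta_n\le b_n$ and (c). Taking $b_n=\beta n^{-p}$ with $\beta\to0$ shows that the constant in Corollary~\ref{cor:bandit}, and hence in Theorem~\ref{thm:main}, cannot be independent of $a$.

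\end{document}
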